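# Mixing times from covariances for Langevin dynamics with monotone drift

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov chain Monte Carlo, Langevin algorithm, convergence diagnostic, Poincaré inequality, non-reversible diffusion

**Abstract**

We study diffusions on $\mathbb R^d$ with a Lipschitz monotone drift, and Markov chains that alternate a 1-Lipschitz map with isotropic Gaussian noise. The Moreau–Yosida unadjusted Langevin algorithm (MYULA) with a small enough constant stepsize is such a chain. Neither reversibility nor strong convexity is assumed.

For the diffusions, we show that the total variation mixing time from any point equals, up to a squared logarithm, the largest variance that a unit linear functional reaches along the process. For both models, the upper bound needs only the first two moments over a finite horizon. This gives a convergence test that requires no knowledge of the invariant law. We also prove that the Poincaré constant of the invariant law is at most $C\log(ed)$ times the top eigenvalue of its covariance. This is the Kannan–Lovász–Simonovits inequality, up to one logarithm, for drifts that need not be gradients.

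## 1 Introduction

Let $b:\mathbb R^d\to\mathbb R^d$. We consider a Markov process $(X_t)_{t\in\mathbb T}$, with semigroup $(P_t)$, of one of two types.

**M1.** *The drift $b$ is Lipschitz and monotone, meaning that $\langle b(x)-b(y),x-y\rangle\le 0$ for all $x,y$, and*
$$\mathrm dX_t=b(X_t)\,\mathrm dt+\mathrm dB_t .$$
*In this case we set $\mathbb T=[0,\infty)$ and $\gamma=0$.*

**M2.** *For some $\gamma>0$, the map $T=\mathrm{Id}+\gamma b$ is 1-Lipschitz, $\mathbb T=\gamma\mathbb N$, and*
$$X_{t+\gamma}=T(X_t)+\sqrt\gamma\,Z_{t+\gamma},$$
*where the $Z_t$ are independent standard Gaussian vectors.*

Durmus, Moulines and Pereyra [2016] introduced MYULA to sample non-smooth log-concave posteriors. It satisfies **M2** for small constant stepsizes, and their analysis rests on convergence bounds for the class **M1**. These come from the reflection coupling of Lindvall and Rogers [1986]; see also Eberle [2016]. For the Langevin algorithm on a bounded domain, Altschuler and Talwar [2023] found the sharp worst-case mixing time in terms of the diameter.

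Such bounds leave two questions open. First, reflection coupling takes a time of the order of the squared distance between the two copies. It therefore sees the trace of the covariance, which can be $d$ times the top eigenvalue. Is this loss real? Second, the constants in the drift conditions are rarely known, so the bounds do not tell a user when to stop. Can convergence be certified from the simulation itself?

For gradient diffusions near equilibrium, the first question is the problem of Kannan, Lovász and Simonovits [1995]. Stochastic localization [Eldan, 2013; Lee and Vempala, 2017; Chen, 2021; Klartag and Lehec, 2022] led to the bound $C\log(ed)\|\Sigma\|$ of Klartag [2023] on the Poincaré constant of a log-concave law with covariance $\Sigma$. Sharper bounds for log-concave laws have been announced since. The localization method relies on the log-concavity of the density and of its Gaussian tilts, which **M1** and **M2** do not provide. For general tools on non-reversible relaxation times, see Eberle and Lörler [2026].

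As for the second question, variance-based diagnostics [Gelman and Rubin, 1992] are widely used but do not certify convergence in total variation. For general chains, certification is computationally hard [Bhatnagar, Bogdanov and Mossel, 2011]. Lagged couplings [Biswas, Jacob and Vanetti, 2019] give valid bounds, whose sharpness depends on the coupling chosen.

We answer both questions, up to logarithmic factors, under **M1** and **M2**. The variance of a unit linear functional of $X_t$ is always at most $t$. We show that if it stays below $t/\mathrm{polylog}$ up to time $t$, then the process has mixed by time $t$. Under **M2**, the increments of the mean must also be small. Conversely, these conditions hold shortly after the mixing time. To our knowledge this is new even for gradient diffusions. We then extend Klartag's bound to all invariant laws of **M1** and **M2**. The proofs do not use stochastic localization.

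Section 2 states the results and Section 3 applies them to MYULA. Sections 4 and 5 develop the tools, and Section 6 contains the proofs of the main statements.

### Notations and conventions

The letters $c,C$ denote positive universal constants, which may change from line to line. In particular, they do not depend on the Lipschitz constant of $b$. All times belong to $\mathbb T$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\nu-\nu'\|_{\mathrm{TV}}=\sup_A|\nu(A)-\nu'(A)|$. The space $\mathcal P_2$ of laws with a finite second moment carries the Wasserstein distance $W_2$. The map $\nu\mapsto\|\mathrm{Cov}(\nu)\|^{1/2}$ is 1-Lipschitz on $\mathcal P_2$. For a Lipschitz function, $|\nabla f|$ is its local slope.

Let $\mathcal D$ be the set of smooth functions whose derivatives of positive order are bounded. For $\nu\in\mathcal P_2$, the Poincaré constant $C_{\mathrm P}(\nu)$ is the least $p$ such that $\mathrm{Var}_\nu f\le p\,\nu(|\nabla f|^2)$ on $\mathcal D$. By mollification, it does not increase under 1-Lipschitz maps. Finally, $Q_h$ denotes convolution with $N(0,hI)$.

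## 2 Main results

Fix $x\in\mathbb R^d$. Let $\nu_t=\delta_xP_t$, with mean $m_t$ and covariance $\Sigma_t$. Define
$$K_x(t)=\max\Big\{\sup_{s\le t}\|\Sigma_s\|,\ \sup_{t/10\le s\le t}|m_s-m_{s-\gamma}|^2\Big\},\qquad \Lambda_x(r)=\log\big(2+d+r|b(x)|^2\big).$$
Under **M1**, the second term in the maximum is zero.

**Theorem 1.** *Assume **M1** or **M2**. There is a universal constant $C_1$ with the following property. Let $t>0$ and $K\ge K_x(t)$ satisfy*
$$t\ge C_1K\Lambda_x(K)^2 .$$
*Then the process has a unique invariant law $\mu$, we have $\sup_{s\in\mathbb T}\|\Sigma_s\|\le4K$, and for all $s\ge t$,*
$$\|\nu_s-\mu\|_{\mathrm{TV}}+K^{-1/2}W_2(\nu_s,\mu)\le \exp\big(-c\sqrt{s/K}\big).$$

*Proof.* See Section 6.1. □

The hypothesis involves only $b(x)$ and two moments on $[0,t]$. The next result shows that it is met soon after mixing.

**Theorem 2.** *Assume **M1** or **M2**, and let $\mu$ be an invariant law. There is a universal $\varepsilon_0>0$ such that, if $\|\nu_{t_0}-\mu\|_{\mathrm{TV}}\le\varepsilon_0$, then $K_x(t)\le Ct_0$ for all $t\ge20t_0$.*

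*Proof.* See Section 6.2. □

Let $t_{\mathrm{mix}}(x,\varepsilon)=\inf\{t:\|\nu_t-\mu\|_{\mathrm{TV}}\le\varepsilon\}$. It is finite whenever an invariant law exists, by (1) below. The two theorems give the following characterization.

**Corollary 3.** *Assume **M1**, and let $\bar K=\sup_{t\ge0}\|\Sigma_t\|$. An invariant law exists if and only if $\bar K<\infty$. In that case, for $0<\varepsilon\le\varepsilon_0$,*
$$c\,\bar K\le t_{\mathrm{mix}}(x,\varepsilon)\le C\,\bar K\big\{\Lambda_x(\bar K)+\log(1/\varepsilon)\big\}^2 .$$

At least one power of the logarithm is needed. For $b(x)=-x$, we have $\bar K=1/2$, while $t_{\mathrm{mix}}(x,\varepsilon_0)$ is of order $\log(2+d+|x|^2)$.

We now turn to bounds in terms of the stationary covariance alone.

**Theorem 4.** *Assume **M1** or **M2**, and let $\mu$ be an invariant law. Then $\mu$ has a finite covariance $\Sigma$, and*
$$\|\Sigma\|\le C_{\mathrm P}(\mu)\le p_\Sigma:=C\|\Sigma\|\log\frac{e\operatorname{tr}\Sigma}{\|\Sigma\|}\le C\|\Sigma\|\log(ed).$$

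*Proof.* See Section 6.3. □

For gradient diffusions, the bound $C\|\Sigma\|\log(ed)$ is Klartag's theorem, and we claim no improvement in that case. We do not know whether the logarithm can be removed under **M1** or **M2**.

**Corollary 5.** *Under the assumptions of Theorem 4, $\mathrm{Var}_\mu(P_tf)\le e^{-t/(2p_\Sigma)}\mathrm{Var}_\mu f$ for all $f\in L^2(\mu)$. Moreover, with $R^2=\int|y-x|^2\mu(\mathrm dy)$,*
$$\|\nu_t-\mu\|_{\mathrm{TV}}\le e^{-t/(60p_\Sigma)}\qquad\text{for } t\ge12p_\Sigma+24R\sqrt{p_\Sigma}.$$

*Proof.* See Section 6.4. □

Table 1 compares these bounds with reflection coupling.

| Method | Additional information | Mixing time |
|---|---|---|
| Reflection coupling | none | $O(d)$ |
| Corollary 5 | none | $O(\sqrt{d\log d})$ |
| Corollary 3 | $\bar K=O(1)$ and $\lvert b(x)\rvert\le d^{O(1)}$ | $O(\log^2d)$ |

Table 1: Bounds under **M1** at fixed precision, when $\|\Sigma\|=O(1)$ and $R=O(\sqrt d)$.

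## 3 A convergence test for MYULA

Let $f$ be convex with an $L_f$-Lipschitz gradient, and let $g$ be proper, convex and lower semi-continuous. With stepsize $h$ and regularization parameter $\lambda$, MYULA has $\gamma=2h$ and
$$T(x)=x-h\nabla f(x)-(h/\lambda)\{x-D(x)\},\qquad D=\mathrm{prox}_g^\lambda .$$
Suppose that $h(L_f+\lambda^{-1})\le1$. Then $(1-h/\lambda)\mathrm{Id}-h\nabla f$ is $(1-h/\lambda)$-Lipschitz, so **M2** holds.

This argument only uses that $D$ is 1-Lipschitz. It therefore also covers the same recursion with a 1-Lipschitz denoiser in place of the proximal map, as in plug-and-play sampling [Laumont et al., 2022]. The drift is then usually not a gradient. Our results concern convergence to the invariant law of the chain. They do not address the bias due to $h$ and $\lambda$.

Run $N$ independent copies of the chain from $x$ up to time $t$. Let $\hat K(t)$ be $K_x(t)$ computed with empirical means and covariances. Given $\varepsilon\in(0,1)$, put
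$$A=C_2\{\Lambda_x(t)+\log(1/\varepsilon)\}^2,$$
where $C_2$ is a large universal constant. *The test accepts if $\hat K(t)\le t/(4A)$.*

**Proposition 6.** *Assume **M2**, and fix $t>0$ and $\delta\in(0,1)$.*

*(a) Let $N\ge CA^2\log(2/\delta)$. If there is no invariant law, or if $\|\nu_t-\mu\|_{\mathrm{TV}}>\varepsilon$, then the test accepts with probability at most $\delta$.*

*(b) Let $N\ge CA^2\{d+\log(t/(\gamma\delta))\}$. If an invariant law exists and $t\ge CA\,t_{\mathrm{mix}}(x,\varepsilon_0)$, then the test accepts with probability at least $1-\delta$.*

*Proof.* See Section 6.5. □

Polylogarithmically many chains thus make the test valid. With about $d$ times as many, it also accepts within a squared logarithm of the true mixing time. We have not optimized the constants.

## 4 Poincaré constants and curves of measures

Under **M1**, the map $(\mathrm{Id}-hb)^{-1}$ is 1-Lipschitz and moves $x$ by at most $h|b(x)|$. It defines a chain of type **M2** with step $h$, which we call the *approximating chain*. This map equals $x+hb(x)+O(h^2(1+|x|))$. By the usual Euler estimate, the approximating chain converges to the diffusion in $L^2$ as $h\to0$, uniformly on bounded time intervals, for any initial law in $\mathcal P_2$.

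### 4.1 Local inequalities

In both models, $\delta_xP_t$ has a positive density for $t>0$. The following estimates are the classical consequences of nonnegative curvature; see Bakry, Gentil and Ledoux [2014].

**Lemma 7.** *Assume **M1** or **M2**. Let $t>0$ and let $f$ be Lipschitz.*

*(a) Copies started at $x$ and $y$ with the same noise stay within distance $|x-y|$. Hence $P_t$ is nonexpansive for $W_2$. Also, $(\mathbb E_x|X_t-x|^2)^{1/2}\le t|b(x)|+\sqrt{dt}$.*

*(b) We have $P_t(f^2\log f^2)-P_tf^2\log P_tf^2\le2tP_t|\nabla f|^2$. Hence $C_{\mathrm P}(\delta_xP_t)\le t$, and $P_te^{\theta f}\le\exp(\theta P_tf+\theta^2t/2)$ if $f$ is 1-Lipschitz.*

*(c) We have $t|\nabla P_tf|^2\le P_tf^2-(P_tf)^2$.*

*(d) If $0\le f\le1$ and $f\not\equiv0$, then $\sqrt{-\log P_tf}$ is $(2t)^{-1/2}$-Lipschitz.*

*Proof.* Assume **M2**. The coupling statement is immediate. The quantity $r_t=(\mathbb E_x|X_t-x|^2)^{1/2}$ satisfies $r_{t+\gamma}^2\le(r_t+\gamma|b(x)|)^2+d\gamma$, so (a) follows by induction. The vector $X_t$ is a $\sqrt t$-Lipschitz function of $(Z_\gamma,\dots,Z_t)$, so (b) follows from the Gaussian logarithmic Sobolev inequality.

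For $\phi(u)=u^2$, and for $\phi(u)=u\log u$ when $f\ge0$, the Gaussian kernel satisfies
$$Q_\gamma\phi(f)-\phi(Q_\gamma f)\ge\tfrac\gamma2\,\phi''(Q_\gamma f)|\nabla Q_\gamma f|^2 .$$
The same inequality holds for $P_\gamma f=(Q_\gamma f)\circ T$. Moreover, $|\nabla P_sf|\le P_s|\nabla f|$, so the Cauchy–Schwarz inequality gives $\phi''(P_sf)|\nabla P_sf|^2\le P_s(\phi''(f)|\nabla f|^2)$. Summing the increments of $s\mapsto P_s\phi(P_{t-s}f)$, we get
$$P_t\phi(f)-\phi(P_tf)\ge\tfrac t2\,\phi''(P_tf)|\nabla P_tf|^2 .$$
This gives (c). It also gives (d), because $f\log f\le0$ there.

Under **M1**, pass to the limit along the approximating chain. For (b), first take $f\in\mathcal D$ and then mollify. For (c), use the inequality integrated along segments. □

By (c),
$$\|\delta_xP_t-\delta_yP_t\|_{\mathrm{TV}}\le|x-y|/(2\sqrt t).\tag{1}$$
Consequently, each $P_\tau$ with $\tau>0$ has at most one invariant law. If this law exists, it is invariant for the whole semigroup, it has a density, and $\delta_xP_t$ converges to it in total variation.

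### 4.2 Growth of the Poincaré constant

Let $\nu\in\mathcal P_2$ and $C_{\mathrm P}(\nu)\le p<\infty$. For $f\in\mathcal D$, the variance decomposition and Lemma 7(b, c) with $b=0$ give
$$h\,\nu(|\nabla Q_hf|^2)\le\mathrm{Var}_{\nu Q_h}f-\mathrm{Var}_\nu(Q_hf)\le h\,\nu Q_h(|\nabla f|^2).\tag{2}$$
The left inequality implies
$$\mathrm{Var}_\nu(Q_hf)\le\frac p{p+h}\mathrm{Var}_{\nu Q_h}f.\tag{3}$$

The right inequality implies $C_{\mathrm P}(\nu Q_h)\le p+h$. The deficit in this subadditivity was studied by Courtade [2020]. The next lemma shows that growth is much slower when the covariance is small. It plays the role of the improved Lichnerowicz inequality of Klartag [2023], but requires no convexity.

**Lemma 8.** *For every $\nu\in\mathcal P_2$ and $s>0$,*
$$C_{\mathrm P}(\nu Q_s)^2\le C_{\mathrm P}(\nu)^2+2s\|\mathrm{Cov}(\nu Q_s)\| .$$

*Proof.* We may assume that $p=C_{\mathrm P}(\nu)<\infty$. Fix $h>0$ and $f\in\mathcal D$, and put $E=\nu Q_h(|\nabla f|^2)$ and $a=\nu Q_h(\nabla f)$. Applying (3) to each partial derivative of $f$ gives
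$$\nu(|\nabla Q_hf|^2)\le|a|^2+\frac p{p+h}(E-|a|^2).$$
By (2) and the Poincaré inequality for $\nu$,
$$\mathrm{Var}_{\nu Q_h}f\le p\,\nu(|\nabla Q_hf|^2)+hE\le p'E+h|a|^2,\qquad p'=p+\frac{h^2}{p+h}.\tag{4}$$

Let $\mathcal H$ be the completion of $\mathcal D$ modulo constants for the norm $\sqrt E$. The variance under $\nu Q_h$ is the quadratic form of a bounded positive operator $S$ on $\mathcal H$, with norm $q=C_{\mathrm P}(\nu Q_h)$. The orthogonal projection $\Pi$ onto linear functions sends $f$ to $\langle a,\cdot\rangle$. Thus (4) reads $S\preceq p'I+h\Pi$. Also, $\|\Pi S\Pi\|=\|\mathrm{Cov}(\nu Q_h)\|$. Conjugating by $S^{1/2}$, we obtain
$$q^2\le p'q+h\|S^{1/2}\Pi S^{1/2}\|=p'q+h\|\mathrm{Cov}(\nu Q_h)\| .$$
Since $2p'q\le p'^2+q^2$ and $p'^2\le p^2+3h^2$, it follows that
$$q^2\le p^2+3h^2+2h\|\mathrm{Cov}(\nu Q_h)\| .$$
Apply this $n$ times with $h=s/n$. The covariance increases at each step, and the terms $3h^2$ sum to $3s^2/n$. Letting $n\to\infty$ proves the lemma. □

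**Corollary 9.** *Assume **M1** or **M2**. For $\nu\in\mathcal P_2$,*
$$C_{\mathrm P}(\nu P_t)^2\le C_{\mathrm P}(\nu)^2+2t\sup_{s\le t}\|\mathrm{Cov}(\nu P_s)\| .$$

*Proof.* Under **M2**, iterate Lemma 8, since $T$ does not increase $C_{\mathrm P}$. Under **M1**, use the approximating chain and the lower semi-continuity of $C_{\mathrm P}$ for $W_2$. □

### 4.3 Contraction of curves

A *curve* is a Lipschitz map $u\mapsto\eta_u$ from $[0,1]$ to $(\mathcal P_2,W_2)$. We write $|\dot\eta_u|$ for its metric speed, and $\mathcal E(\eta)=\int_0^1|\dot\eta_u|^2\mathrm du$ for its energy.

We use the following fact [Ambrosio, Gigli and Savaré, 2008, Theorem 8.3.1 and Proposition 8.4.5]. For almost every $u$, there is a field $v_u$ in the $L^2(\eta_u)$-closure of $\{\nabla f:f\in C_c^\infty\}$ such that
$$\|v_u\|_{L^2(\eta_u)}=|\dot\eta_u|,\qquad \frac{\mathrm d}{\mathrm du}\eta_u(f)=\eta_u(\langle v_u,\nabla f\rangle).$$
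The second identity extends to $f\in\mathcal D$ by a cutoff. In particular, for almost every $u$,
$$|\dot\eta_u|=\sup_f\frac{|\frac{\mathrm d}{\mathrm du}\eta_u(f)|}{\eta_u(|\nabla f|^2)^{1/2}},\tag{5}$$
where $f$ ranges over a countable $C^1$-dense subset of $C_c^\infty$.

The next lemma uses the duality between gradient and Wasserstein estimates, in the spirit of Kuwada [2010].

**Lemma 10.** *Assume **M1** or **M2**. Let $(\eta_u)$ be an $\ell$-Lipschitz curve, and suppose that $C_{\mathrm P}(\eta_uP_h)\le p$ for all $u$. Then $(\eta_uP_h)$ is $\ell\sqrt{p/h}$-Lipschitz.*

*Proof.* The image is a curve by Lemma 7(a). For $f\in C_c^\infty$, the function $w=\{P_hf^2-(P_hf)^2\}/h$ is bounded and continuous, and $|\nabla P_hf|^2\le w$. Mollifying $P_hf$, we obtain for $u<u'$
$$|\eta_{u'}P_h(f)-\eta_uP_h(f)|\le\ell\int_u^{u'}\eta_r(w)^{1/2}\,\mathrm dr .$$
Now $\eta_r(w)\le h^{-1}\mathrm{Var}_{\eta_rP_h}f\le(p/h)\,\eta_rP_h(|\nabla f|^2)$. The claim follows from (5). □

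We will often know the covariance only at the endpoints of a curve. We then modify the dynamics by clipping the covariance. This controls the whole curve and, up to translation, leaves those endpoints unchanged.

**Lemma 11.** *Assume **M2** and let $K\ge\gamma$. Let $(\eta_u)$ be a curve with $C_{\mathrm P}(\eta_u)\le p$ for all $u$. Let $a$ be the distance between the means of $\eta_0P_\gamma$ and $\eta_1P_\gamma$. Then $a^2\le\mathcal E(\eta)$, and there is a curve $(\eta'_u)$ of centered laws such that:*

*(i) $C_{\mathrm P}(\eta'_u)^2\le C_{\mathrm P}(\eta_u)^2+2\gamma K$ for all $u$;*

*(ii) $\eta'_u$ is a translate of $\eta_uP_\gamma$ whenever $\|\mathrm{Cov}(\eta_uP_\gamma)\|\le K$;*

*(iii) $\mathcal E(\eta')\le\frac p{p+\gamma}\{\mathcal E(\eta)-a^2\}$.*

*Proof.* Put $k=K-\gamma$. Let $Y$ be a centered random vector. Work in an eigenbasis of its covariance, with eigenvalues $s_i$. Let $B_Y$ be the diagonal matrix with entries $\beta_i=1$ if $s_i\le k$, and $\beta_i=\sqrt{k/s_i}$ otherwise.

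If $Y'$ is centered and $\mathrm{Cov}(Y')\preceq kI$, then
$$\mathbb E\langle Y-B_YY,\,Y'-B_YY\rangle=\sum_{i:\,s_i>k}(1-\beta_i)\big(\mathbb E[Y_iY_i']-\sqrt{ks_i}\big)\le0 .$$
So $B_YY$ is the projection of $Y$ in $L^2$ onto the closed convex set of such vectors $Y'$. Projections are nonexpansive. Hence the *clipping* map, which sends the law of $Y$ to the law of $B_YY$, is nonexpansive for $W_2$.

Define $\zeta_u$ by pushing $\eta_u$ forward by $T$, centering, and clipping. Set $\eta_u'=\zeta_uQ_\gamma$. Each $\zeta_u$ is a 1-Lipschitz image of $\eta_u$, and $\|\mathrm{Cov}(\eta_u')\|\le K$. Thus Lemma 8 gives (i). In the situation of (ii), clipping has no effect, which proves (ii).

The squared $W_2$ distance between two laws is the squared distance between their means plus the squared $W_2$ distance between their centered versions. Centering therefore lowers the energy by at least $a^2$. The map $T$ and clipping do not raise it, so $\mathcal E(\zeta)\le\mathcal E(\eta)-a^2$.

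Since the $\zeta_u$ are centered, their velocity fields satisfy $\zeta_u(v_u)=0$. By (3), for $f\in C_c^\infty$,
$$\Big|\frac{\mathrm d}{\mathrm du}\eta'_u(f)\Big|^2=\zeta_u(\langle v_u,Q_\gamma\nabla f\rangle)^2\le|\dot\zeta_u|^2\sum_i\mathrm{Var}_{\zeta_u}(Q_\gamma\partial_if)\le\frac p{p+\gamma}|\dot\zeta_u|^2\,\eta'_u(|\nabla f|^2).$$
Together with (5), this proves (iii). □

## 5 From variance bounds to a spectral gap

For log-concave laws, Milman [2009] showed that the Poincaré inequality need only be tested on Lipschitz functions. We prove the same statement under **M1** and **M2**. The first step is a drift condition for the whole family of Lipschitz functions.

**Lemma 12.** *Assume **M1** or **M2**. Let $\nu\in\mathcal P_2$, let $t>0$, and let $\mathcal F$ be the set of 1-Lipschitz functions $f$ with $\nu(f)=0$. Suppose that $\nu(f^2)$ and $\nu P_t(f^2)$ are at most $t/576$ for all $f\in\mathcal F$. Put $\theta=1/(4\sqrt t)$. Then, for every law $\eta$ and every $n\ge0$,*
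$$\sup_{f\in\mathcal F}\eta P_{nt}(e^{\theta f})\le e^{-n/32}\sup_{f\in\mathcal F}\eta(e^{\theta f})+100 .$$

*Proof.* Put $\sigma=\sqrt t/24$ and fix $f\in\mathcal F$. By Lemma 7(a, c), the function $w=(P_tf^2)^{1/2}$ is 1-Lipschitz, and
$$|P_tf|\le w,\qquad|\nabla P_tf|\le\min(1,w/\sqrt t).$$
The closed set $G=\{w\le2\sigma\}$ has $\nu(G)\ge3/4$. Let $\rho$ be the distance to $G$, and let $\tilde f=\rho-\nu(\rho)\in\mathcal F$. Since $\tilde f=-\nu(\rho)$ on $G$ and $\nu(\tilde f^2)\le\sigma^2$, we have $\nu(\rho)\le2\sigma$.

Integrating along a shortest segment from $G$ gives
$$P_tf\le2\sigma+\int_0^\rho\min\Big(1,\frac{2\sigma+r}{\sqrt t}\Big)\mathrm dr .$$
Where $\rho<\sqrt t$, the right side is at most $2\sqrt t$. Where $\rho\ge\sqrt t$, it is at most $\rho+4\sigma-\sqrt t/2\le\tilde f-\sqrt t/4$. Lemma 7(b) then yields
$$P_te^{\theta f}\le e^{1/32}e^{\theta P_tf}\le e^{-1/32}e^{\theta\tilde f}+e .$$
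Iterate, and use $e/(1-e^{-1/32})\le100$. □

**Proposition 13.** *Assume **M1** or **M2**, and let $\mu\in\mathcal P_2$ be invariant. Let $V$ be the supremum of $\mathrm{Var}_\mu f$ over 1-Lipschitz functions $f$. Then $C_{\mathrm P}(\mu)\le C_0V$ for a universal constant $C_0\ge1$.*

*Proof.* Linear functions show that $V\ge\gamma$ and $V>0$. Hence every closed interval of length $V$ in $[0,\infty)$ meets $\mathbb T$.

*Step 1: concentration.* Apply Lemma 12 with $\nu=\mu$, $\eta=\delta_0$ and $t\in[576V,577V]$. Letting $n\to\infty$ gives $\mu(e^{\theta f})\le100$ for $f\in\mathcal F$. Means and medians of 1-Lipschitz functions differ by at most $\sqrt{2V}$. So for every 1-Lipschitz $f$ with median $m$,
$$\mu(f\le m-r)\le Ce^{-cr/\sqrt V},\qquad r\ge0.\tag{6}$$

*Step 2: functions with small support.* This step follows the semigroup method of Ledoux [2011]. Let $0\le g\le1$ be Lipschitz, with $0<a=\mu(g^2)\le a_0$, where $a_0$ is a small universal constant. Put $L=\log(1/(2a))$ and $\psi=\sqrt{-\log P_tg^2}$.

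By Markov's inequality, $\psi$ has a median at least $\sqrt L$. Choose $t\in[C'VL,2C'VL]$ with $C'$ large. By Lemma 7(d) and (6),
$$\mu(\psi\le\sqrt L/2)\le Ce^{-2L}\le a/2,$$
provided that $a_0$ is small. Since $P_tg^2\le1$ has integral $a$, we get $\mu(\psi^2P_tg^2)\ge aL/8$.

On the other hand, integrating Lemma 7(b) against $\mu$ gives
$$\mu(\psi^2P_tg^2)\le2t\,\mu(|\nabla g|^2)-\mu(g^2\log g^2)\le2t\,\mu(|\nabla g|^2)+\mu(g>0).$$
Decrease $a_0$ so that $L\ge64$. Then
$$\mu(g^2)\le CV\mu(|\nabla g|^2)+\tfrac18\mu(g>0).\tag{7}$$

Now let $F\ge0$ be Lipschitz with $\mu(F>0)\le a_0$. Apply (7) to $g_k=\min\{(2^{-k}F-1)_+,1\}$, multiply by $4^k$, and sum over $k\in\mathbb Z$. The sum $J=\sum_k4^k\mu(F\ge2^k)$ is finite, and we obtain $J/4\le CV\mu(|\nabla F|^2)+J/8$. Therefore
$$\mu(F^2)\le4J\le CV\mu(|\nabla F|^2).\tag{8}$$

*Step 3: general functions.* Let $f\in\mathcal D$ satisfy $\mu(f)=0$ and $\mu(f^2)=1$. Let $f_1$ be its truncation to $[-M,M]$, where $M=a_0^{-1/2}$. Inequality (8) applies to $|f-f_1|$. By Lemma 7(c), $P_tf_1$ is $M/\sqrt t$-Lipschitz. Hence Lemma 7(b) gives
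$$\mathrm{Var}_\mu f_1\le t\,\mu(|\nabla f|^2)+\mathrm{Var}_\mu(P_tf_1)\le t\,\mu(|\nabla f|^2)+VM^2/t .$$
With $t\in[4VM^2,5VM^2]$, we conclude that
$$1\le2\mathrm{Var}_\mu f_1+2\mu(|f-f_1|^2)\le\tfrac12+CV\mu(|\nabla f|^2).\qquad\square$$

## 6 Proofs of Sections 2 and 3

### 6.1 Proof of Theorem 1

Write $\Lambda=\Lambda_x(K)$. Note that $\Lambda\ge1$, $K>0$ and $K\ge\gamma$. We take $C_1$ sufficiently large throughout.

*Step 1: a short curve.* We construct times $\tau>0$ and $s_0\le t/4$, and a curve $(\eta_u)$ from $\nu_{s_0}$ to $\nu_{s_0+\tau}$, such that
$$Ke^{-\Lambda}/8\le\tau\le K,\qquad|\dot\eta_u|\le2\sqrt K,\qquad C_{\mathrm P}(\eta_u)^2\le K^2+2Ks_0.\tag{9}$$

Put $\tau_0=Ke^{-\Lambda}/4$. Suppose first that $\gamma\le\tau_0$, which includes **M1**. Choose $\tau\in\mathbb T\cap[\tau_0/2,\tau_0]$ and $s_0=0$. Let $\eta_u$ be the law of $x+u(X_\tau-x)$. By Lemma 7(a, b), its speed is at most $\tau|b(x)|+\sqrt{d\tau}\le\sqrt K$, and its Poincaré constant is at most $\tau$. So (9) holds.

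Suppose now that $\gamma>\tau_0$, and take $\tau=\gamma$. The same curve joins $\nu_0$ to $\nu_\gamma$, with energy
$$\mathcal E_0\le\gamma^2|b(x)|^2+d\gamma\le Ke^\Lambda .$$
Let $s_0$ be the largest time not exceeding $t/4$. For $s=\gamma,2\gamma,\dots,s_0$, apply Lemma 11 to the current curve, and then translate its $u$-th member by $(1-u)m_s+um_{s+\gamma}$.

By Lemma 11(ii), the resulting curve joins $\nu_s$ to $\nu_{s+\gamma}$. By Lemma 11(i), its squared Poincaré constants are at most $K^2+2Ks\le Kt$. With $\kappa=\sqrt{Kt}/(\sqrt{Kt}+\gamma)$, its energy satisfies
$$\mathcal E_s\le\kappa\,\mathcal E_{s-\gamma}+(1-\kappa)|m_{s+\gamma}-m_s|^2\le\mathcal E_{s-\gamma}.$$
There are at least $t/(8\gamma)$ steps with $t/10\le s\le s_0$, and $|m_{s+\gamma}-m_s|^2\le K$ at each of them. Since $\kappa\le\exp(-\gamma/(2\sqrt{Kt}))$,
$$\mathcal E_{s_0}\le K+K\exp\big(\Lambda-\sqrt{t/K}/16\big)\le4K .$$
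Reparametrizing at constant speed gives (9).

*Step 2: the curve shrinks.* Let $t^*=\inf\{s:\|\Sigma_s\|>4K\}$, so that $t^*\ge t$. For $s\ge s_0$, the curve $(\eta_uP_{s-s_0})$ joins $\nu_s$ to $\nu_{s+\tau}$. Its Lipschitz constant $\ell(s)$ is nonincreasing and at most $2\sqrt K$.

For $s<t^*$, each member of this curve is within $W_2$-distance $2\sqrt K$ of $\nu_s$. Its covariance therefore has norm at most $16K$. By Corollary 9, its squared Poincaré constant is at most $K^2+32Ks$.

Fix $s\in[t/2,t^*)$. Up to time $s$, all these Poincaré constants are at most $6\sqrt{Ks}$. Choose $h\in\mathbb T\cap[24\sqrt{Ks},25\sqrt{Ks}]$. By Lemma 10, $\ell$ is at least halved over each interval of length $h$ in $[s_0,s]$. As $s-s_0\ge s/2$,
$$W_2(\nu_s,\nu_{s+\tau})\le\ell(s)\le4\sqrt K\exp\big(-\sqrt{s/K}/100\big).$$

We sum this bound along $s,s+\tau,\dots$, using $2\sqrt{s+i\tau}\ge\sqrt s+\sqrt{i\tau}$. Whenever $s\ge t/2$ and $s+(j-1)\tau<t^*$, we get
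$$W_2(\nu_s,\nu_{s+j\tau})\le C\sqrt K\,\frac K\tau\,e^{-\sqrt{s/K}/200}\le\sqrt K\,e^{-\sqrt{s/K}/400}.\tag{10}$$
The last inequality uses $K/\tau\le8e^\Lambda$ and $s\ge C_1K\Lambda^2/2$.

*Step 3: the covariance stays bounded.* Suppose that $t^*<\infty$. Then there is a time $r\in[t^*,t^*+\tau)$ with $\|\Sigma_r\|>4K$. Write $r=s+j\tau$ with $s\in(t-\tau,t]$. By (10),
$$\|\Sigma_r\|^{1/2}\le\|\Sigma_s\|^{1/2}+\sqrt K\le2\sqrt K,$$
a contradiction. Hence $t^*=\infty$.

By (10), for each $s\ge t/2$ the sequence $(\nu_{s+j\tau})_j$ is Cauchy in $\mathcal P_2$. Its limit is invariant for $P_\tau$, so it is the unique invariant law $\mu$. Thus
$$W_2(\nu_s,\mu)\le\sqrt K\,e^{-\sqrt{s/K}/400},\qquad s\ge t/2 .$$
Finally, choose $h\in\mathbb T\cap[K,2K]$. For $s\ge t$, inequality (1) gives $\|\nu_s-\mu\|_{\mathrm{TV}}\le W_2(\nu_{s-h},\mu)/(2\sqrt K)$. The stated bound follows after decreasing $c$. □

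### 6.2 Proof of Theorem 2

Since $\mu$ has a density, $t_0>0$. We apply Lemma 12 with $\nu=\nu_{t_0}$ and time step $t_1=\lceil\varepsilon_0^{-2}\rceil t_0$.

Let $f\in\mathcal F$ and $r^2=t_0/\varepsilon_0\le\varepsilon_0t_1$. Lemma 7(b) gives $\nu(f^2)\le t_0$. For $s\ge t_0$ we have $\|\nu_s-\nu\|_{\mathrm{TV}}\le2\varepsilon_0$, and hence
$$\nu_s(|f|>r)\le3\varepsilon_0.\tag{11}$$

Under $\nu P_{t_1}=\nu_{t_0+t_1}$, the function $f$ is sub-Gaussian around its mean, with variance proxy $2t_1$. By (11), this mean is at most $C\sqrt{t_1}$ in absolute value. Hence $\nu P_{t_1}(f^4)\le Ct_1^2$, and the Cauchy–Schwarz inequality gives
$$\nu P_{t_1}(f^2)\le r^2+C\sqrt{\varepsilon_0}\,t_1 .$$
The hypotheses of Lemma 12 therefore hold for a small universal $\varepsilon_0$.

Take $\eta=\nu$, for which $\nu(e^{\theta f})\le e^{1/32}$. Since $\mathcal F=-\mathcal F$, the lemma shows that every 1-Lipschitz function has variance at most $Ct_0$ under each $\nu_{t_0+nt_1}$. The inequality
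$$\mathrm{Var}_{\nu_{s+h}}f\le\mathrm{Var}_{\nu_s}(P_hf)+h$$
extends this to all times. In particular, $\sup_s\|\Sigma_s\|\le Ct_0$.

Applying (11) to the affine functions in $\mathcal F$ now gives $|m_s-m_{t_0}|\le C\sqrt{t_0}$ for $s\ge t_0$. If $t\ge20t_0$ and $s\ge t/10$, then $s-\gamma\ge t_0$. So $K_x(t)\le Ct_0$. □

### 6.3 Proof of Theorem 4

By (1), Theorem 2 and Fatou's lemma, $\mu\in\mathcal P_2$. Proposition 13 then shows that $p=C_{\mathrm P}(\mu)\le C_0\operatorname{tr}\Sigma$ is finite. Linear functions give $p\ge\|\Sigma\|\ge\gamma$.

Put $K=2\|\Sigma\|$. We may assume that $p\ge6C_0K$. We can then choose
$$t\in\mathbb T\cap\Big[\frac{p^2}{64C_0^2K},\frac{p^2}{32C_0^2K}\Big].$$
As in Klartag [2023], we bound $p$ in terms of itself. We do so by constructing a law that is close to $\mu$ and has a much smaller Poincaré constant.

Assume **M2**. Let $Y\sim\mu$ have mean $m$, and let $\eta_u$ be the law of $m+u(Y-m)$. This curve joins $\delta_m$ to $\mu$. Its energy is at most $\operatorname{tr}\Sigma$, and its Poincaré constants are at most $p$. Apply Lemma 11 exactly $t/\gamma$ times, translating the whole curve by $m$ after each step. Then:

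- the endpoint $u=1$ remains equal to $\mu$, by (ii);
- the endpoint $u=0$ becomes a law $\bar\eta$ with $C_{\mathrm P}(\bar\eta)\le\sqrt{2Kt}$, by (i);
- all Poincaré constants along the way are at most $\sqrt{p^2+2Kt}\le2p$, by (i).

By (iii), each step multiplies the energy by at most $2p/(2p+\gamma)\le e^{-\gamma/(3p)}$. Hence $W_2(\bar\eta,\mu)^2\le e^{-t/(3p)}\operatorname{tr}\Sigma$. With $V$ as in Proposition 13, it follows that
$$V\le2\sqrt{2Kt}+2e^{-t/(3p)}\operatorname{tr}\Sigma.\tag{12}$$

Under **M1**, use the approximating chain with step $t/n$ and kernel $R_n$. For large $n$, we have $\|\mathrm{Cov}(\mu R_n^k)\|\le K$ for all $k\le n$. Run the same construction, translating by the mean of $\mu R_n^k$ at step $k$. The endpoint $u=1$ is then $\mu R_n^n$, which tends to $\mu$ in $W_2$. So (12) holds in this case too.

Now $p\le C_0V$ and $2C_0\sqrt{2Kt}\le p/2$. Inequality (12) gives
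$$p\le4C_0\operatorname{tr}\Sigma\,\exp\Big(-\frac p{192C_0^2K}\Big).$$
Since $p\ge6C_0K$, we conclude that $p\le192C_0^2K\log(\operatorname{tr}\Sigma/K)$. □

### 6.4 Proof of Corollary 5

Write $p=p_\Sigma$. As in (3), Lemma 7(c) gives
$$\mathrm{Var}_\mu(P_hf)\le\frac p{p+h}\mathrm{Var}_\mu f$$
for Lipschitz $f$, and by density for all $f\in L^2(\mu)$. Iterating with a step $h\le p$ proves the first claim.

Let $0\le f\le1$ be Lipschitz, and choose $s\in\mathbb T\cap[t/3,t/2]$. Then $s\ge4p+8R\sqrt p$. The function $w=(P_sf-\mu(f))^2$ is Lipschitz, takes values in $[0,1]$, and satisfies $\mu(w)\le e^{-s/(2p)}$. We may assume that $w\not\equiv0$.

By Markov's inequality, there is a point $y$ with $|y-x|\le2R$ and $P_sw(y)\le2e^{-s/(2p)}$. Lemma 7(d) gives
$$\sqrt{-\log P_sw(x)}\ge\sqrt{\frac s{4p}}-\frac{2R}{\sqrt{2s}}\ge\sqrt{\frac s{10p}} .$$
Hence $|P_{2s}f(x)-\mu(f)|\le(P_sw(x))^{1/2}\le e^{-s/(20p)}$. Take the supremum over $f$, and use that the distance to $\mu$ is nonincreasing in time. □

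### 6.5 Proof of Proposition 6

Let $\hat m_s$ and $\hat\Sigma_s$ be the empirical moments. By Lemma 7(b), $X_s-m_s$ is sub-Gaussian with variance proxy $t$ for $s\le t$. Fix such an $s$, a unit vector $v$, and $\delta'\in(0,1)$. If $N\ge CA^2\log(2/\delta')$, Bernstein's inequality [Vershynin, 2018, Section 2.8] shows that with probability at least $1-\delta'$,
$$|\langle v,(\hat\Sigma_s-\Sigma_s)v\rangle|+\langle v,\hat m_s-m_s\rangle^2\le t/(100A).\tag{13}$$

(a) If $K_x(t)\le t/A$, then Theorem 1 with $K=t/A$ gives an invariant law and $\|\nu_t-\mu\|_{\mathrm{TV}}\le\varepsilon$. So under the hypothesis of (a), $K_x(t)>t/A$. Choose a deterministic time $s$ and direction $v$ at which $K_x(t)$ is attained. Apply (13) at times $s$ and $s-\gamma$, with $\delta'=\delta/2$. With probability at least $1-\delta$, we get $\hat K(t)>t/(4A)$.

(b) By Theorem 2, $K_x(t)\le t/(100A)$. Apply (13) to all times $s\le t$ and all $v$ in a $1/4$-net of the sphere with at most $9^d$ points. By a union bound, with probability at least $1-\delta$, for all $s\le t$,
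$$\|\hat\Sigma_s-\Sigma_s\|\le\frac{t}{50A},\qquad|\hat m_s-m_s|\le\frac2{15}\sqrt{\frac tA}.$$
On this event, $\hat K(t)\le t/(4A)$. □
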